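# Decision-Level Aggregation without a Well-Specified Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Bayesian optimization draws a new ensemble of models in every round, and some of these models propose poor candidates. Existing guarantees for aggregating the candidates require a well-specified majority that is geometrically separated from the outliers. We show that neither requirement is needed. We study an anonymous stream of candidates in which a fraction $\alpha$ are posterior samples of the minimizer and the rest are arbitrary. A single rule, which sees only candidates and noisy function values, attains Bayesian regret $\tilde O(\sqrt{\Gamma T\ln|\mathcal X|/\alpha})$ on every function class with information ratio $\Gamma$. Up to logarithms, this is the standard guarantee of exact Thompson sampling multiplied by $\alpha^{-1/2}$, and this factor is optimal. The bound also holds conditionally on any part of the hierarchical prior, however complex the remainder is. As a consequence, we determine the optimal regret under a constant inference error in Rényi divergence of order $q>1$. Its growth is $T^{q/(2q-1)}$, whereas Thompson sampling can have linear regret.

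## 1 Introduction

Bayesian optimization (BO) minimizes an expensive function by letting a probabilistic model decide where to evaluate it. The model is usually a Gaussian process (GP) with unknown hyperparameters. Hierarchical BO samples them from a hyperposterior [2], so each round produces an ensemble whose members have to be reconciled.

Margraf et al. [1] observed that averaging the members exposes the optimizer to outlier models. They proposed to aggregate at the *decision level*: every member nominates a candidate, and the medoid of the candidates is evaluated. Their regret bound depends only on the misspecification of the good members.

However, this guarantee has three restrictions. The good members must form a majority. Their candidates must cluster away from those of the outliers. Finally, the kernels must stay fixed, although the algorithm resamples them. The authors leave the last point open, and they expect that no rule can perform well once the majority is lost [1, Remarks 2 and 6].

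The underlying question is how much of the performance of exact Bayesian inference survives when good and bad candidates arrive mixed and unlabeled. Resampled members have no track record, so we cannot learn which of them to trust. Every new candidate may also cost constant regret. A rule with $\sqrt T$ regret can therefore try only about $\sqrt T$ candidates, while the analysis of Thompson sampling uses $T$ of them.

We show that essentially the whole guarantee survives. Our **contributions** are as follows:

- We give a decision-level rule that races each candidate against the incumbent up to a random precision. For any positive fraction $\alpha$ of good candidates, it recovers the Thompson sampling bound of Russo and Van Roy [3] up to $\alpha^{-1/2}$ and logarithms (Theorem 1).
- For upper confidence bound (UCB) candidates, the same rule recovers the regret bound of [1] in expectation, up to the same factors. It needs no majority or separation and allows data-dependent kernels (Theorem 2).
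- We prove matching lower bounds, both for outliers and for bounded Rényi inference error (Theorem 3).

## 2 Hierarchical Bayesian Optimization

We minimize $f:\mathcal X\to\mathbb R$ from observations

$$y_t=f(x_t)+\xi_t,\qquad \xi_t\sim\mathcal N(0,\lambda)\text{ independent},\quad 0<\lambda\le1 .$$

The domain $\mathcal X$ is finite. Only $\ln|\mathcal X|$ enters our bounds, so $\mathcal X$ may be a fine grid in $[0,1]^d$. Let $x^\star=x^\star(f)$ be the first minimizer in a fixed ordering, and write $f^\star=f(x^\star)$. The cumulative regret is $R_T=\sum_{t\le T}(f(x_t)-f^\star)$, where $T\ge2$. The notation $\tilde O$ hides powers of $\ln T$.

The objective is drawn from an arbitrary prior $\Pi$. In hierarchical BO, $\Pi$ is a mixture of GPs over a hyperprior $P(\theta)$. Given the data $\mathcal D_t$, set

$$P_t(x)=\mathbb P(x^\star=x\mid\mathcal D_t).$$

A member that draws $\theta\sim P(\theta\mid\mathcal D_t)$ and minimizes a posterior sample path proposes a candidate with law $P_t$. Thompson sampling evaluates one such candidate per round. Its analysis rests on the following quantity, which comes from [3]. Class-wide versions with an additive slack appear in, e.g., [21].

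**Definition 1** (Information ratio). *A Borel class $\mathcal F\subseteq[0,1]^{\mathcal X}$ has ratio $(\Gamma,\varepsilon)$, where $\Gamma\ge1$ and $\varepsilon\ge0$, if the following holds for every distribution of $f$ on $\mathcal F$. With $x'$ a copy of $x^\star$ that is independent of $f$,*

$$\mathbb E[f(x')-f^\star]\le\sqrt{\Gamma\;\mathbb E\Big[\big(\mathbb E[f(x')\mid x^\star,x']-\mathbb E[f(x')\mid x']\big)^2\Big]}+\varepsilon . \tag{1}$$

If $\Pi$ is supported on such a class, the argument of [3] bounds the Bayesian regret of exact Thompson sampling by

$$O\big(\sqrt{\Gamma T\ln|\mathcal X|}+\varepsilon T\big). \tag{2}$$

One can take $\Gamma$ to be the number of arms, the dimension of a linear class, or a constant multiple of the maximum information gain of a kernel (Appendix A.4).

## 3 Related Work

Several methods protect a single GP against wrong hyperparameters [13] or bounded misspecification [14]. Hong et al. [12] analyze exact Thompson sampling under a finite mixture prior, with a bound that depends on the number of components. Margraf et al. [1] introduced decision-level aggregation with outlier members, and their work is the closest to ours in purpose.

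A second line of work studies approximate inference. Phan et al. [4] show that an arbitrarily small constant divergence from the posterior can make the regret of Thompson sampling linear. The general bound of Qin et al. [5] adds up the sampling errors over time, so it requires them to vanish. Mazumdar et al. [7] analyze specific Langevin samplers. Huang et al. [6] tolerate constant error in Bernoulli bandits, provided that two different divergences are bounded. We need only a one-sided condition and treat the sampler as a black box.

Portfolio and model selection methods [8–11] allocate rounds among learners with persistent identities. They do not apply to one anonymous stream that has linear regret when followed. Bandits with many optimal arms [18] have a dependence on $\alpha$ like ours, but there the good candidates are already optimal. Here they improve only if the aggregator collects informative data.

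Our rule builds on racing [15], on the comparison of challengers with an incumbent in SMAC [16], and on Hyperband's division of a budget across precisions [17]. The analysis uses randomized truncation [19] and is related in spirit to the scale-sensitive information ratio of [20]. To our knowledge, no earlier method retains (2) under a constant fraction of arbitrary samples.

## 4 Misspecified Ensembles

A *decision-level rule* may request candidates and evaluate points, but it has no access to the prior or the models. A requested candidate is drawn from a distribution $Q_t$ determined by the history. Given the history, it is independent of $f$. Outlier models may thus use all the data, but they do not know the objective. In particular, $P_t$ is also the law of $x^\star$ given the whole history.

**Assumption 1** (Coverage). *There are $\alpha\in(0,1]$ and $\eta\ge0$ such that, at every request, the set $\mathcal C_t=\{x:Q_t(x)\ge\alpha P_t(x)\}$ satisfies $P_t(\mathcal C_t)\ge1-\eta$.*

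**Remark 1.** The main case is $\eta=0$. It says that $Q_t=\alpha P_t+(1-\alpha)O_t$ for an arbitrary, changing distribution $O_t$. It holds if we pick a uniformly random member from an ensemble of size $M$ that contains at least $\alpha M$ exact posterior draws. The other members may even coordinate after seeing the good candidates. The parameter $\eta$ allows the sampler to miss part of the posterior altogether.

The standard rules fail in this setting.

**Proposition 1.** *There are classes $\mathcal F$ with ratio $(2,0)$ for which the following hold.*

1. *For every $\alpha<1$, with $\Pi(\mathcal F)=1$ and $\eta=0$, any rule that selects one of $M$ fresh independent candidates can have $\mathbb E R_T\ge(1-\alpha)^MT$.*
2. *With $\Pi(\mathcal F)=1$ and no outliers, the medoid of $M$ candidates can have $\mathbb ER_T\ge T^{1-1/\lceil M/2\rceil}/32$.*
3. *With $\Pi(\mathcal F)=1/2$, exact Thompson sampling can have $\mathbb E[R_T\mid f\in\mathcal F]\ge T/6$.*

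The proof is in Appendix A.6. For $M=16$, part 2 gives $T^{7/8}$, because a majority vote also suppresses hypotheses that are rare but correct. Part 3 shows a second source of outliers, namely overly complex components of the prior itself.

## 5 Aggregation by Racing

### 5.1 The Racing Rule

The rule keeps an incumbent and a *record* $u$, which is an upper confidence bound on the incumbent's value. A candidate is measured at precisions $1,\frac12,\frac14,\dots$ Its race ends at a random depth, or one level after it first appears worse than the record.

> **Algorithm 1** Racing rule
>
> **Require:** horizon $T$, integer $\tau\in[1,T]$
>
> Set $J=\lceil\log_2\tau\rceil+2$, $n_0=\lceil40\ln(8T)\rceil$ and $u=1$. Choose any incumbent.
>
> **for** epoch $i=1,2,\dots$ **do**
>
> 1. Request one candidate $x$. Draw $D\in\{0,\dots,J\}$ with $\mathbb P(D\ge j)=2^{-j}$.
> 2. For $j=0,\dots,D$: evaluate $x$ another $n_04^j$ times and let $\bar y_j$ be the mean of this batch. Then leave the loop if $j\ge1$ and $\bar y_{j-1}>u+2^{-(j-1)}$.
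> 3. Let $u'$ be the minimum of $\bar y_j+2^{-j-1}$ over the completed levels. If $u'<u$, set $u=u'$ and make $x$ the incumbent.
> 4. Evaluate the incumbent $\tau$ times.

All observations are passed to the ensemble. Regret is counted over the first $T$ evaluations.

### 5.2 Regret of the Racing Rule

**Theorem 1** (Regret with arbitrary outliers). *Let $\Pi$ be any prior and let Assumption 1 hold. There is an absolute constant $C$ such that, for every class $\mathcal F$ with ratio $(\Gamma,\varepsilon)$ and prior mass $\pi=\Pi(\mathcal F)>0$, Algorithm 1 satisfies*

$$\mathbb E[R_T\mid f\in\mathcal F]\le C\left(\frac{T\ln^2T}{\tau}+\frac{\tau\,\Gamma\ln(T|\mathcal X|)\ln^6T}{\alpha\pi}+\varepsilon T+\frac{\eta T\ln^2T}{\pi}\right).$$

*In particular, if $\eta=0$ and $\tau$ balances the first two terms, then*

$$\mathbb E[R_T\mid f\in\mathcal F]=O\left(\sqrt{\frac{\Gamma T\ln(T|\mathcal X|)}{\alpha\pi}}\,\ln^4T+\varepsilon T\right). \tag{3}$$

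For $\pi=1$, this is (2) up to $\alpha^{-1/2}$ and logarithms. The outliers add nothing to the linear term. For $\pi<1$, nothing is assumed about the prior outside $\mathcal F$.

The proof is in Appendices A.1–A.3. Relative to the record, any race costs only $O(\ln^2T)$ in expectation. The work lies in showing that few races bring the record close to $f^\star$. There are three steps.

1. A race yields an unbiased estimate of the candidate's gap whose second moment is proportional to the *gap itself*, up to the record's own gap.
2. The variance in (1) might come from rare large deviations, which repeated evaluation cannot exploit. Applying (1) to a pruned sample of hypotheses shows that enough variance remains after truncation.
3. If the record is far from optimal with posterior probability $p$, a race makes progress of order only $p^2$. Since the record decreases, however, the entropy that still matters is proportional to $p$.

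**Remark 2.** The choice $\tau=\lceil\sqrt T\rceil$ requires no knowledge of the problem. For $\eta=0$ it gives $\tilde O(\Gamma\ln(T|\mathcal X|)\sqrt T/(\alpha\pi))+O(\varepsilon T)$ for all classes at once. No rule attains the tuned bound (3) for all classes at once (Appendix A.6).

## 6 Applications and Lower Bounds

### 6.1 Misspecified and Hierarchical GPs

Let $\mathcal F_k(\mathcal X,B)$ be the ball of radius $B$ in the reproducing kernel Hilbert space of a kernel with $k(x,x)\le1$. Let $\gamma_T\ge1$ bound its maximum information gain $\max\frac12\ln\det(I+\lambda^{-1}\mathbf K_T)$ [23].

**Corollary 1.** *Let Assumption 1 hold with $\eta=0$, let $\pi=\Pi(\mathcal F)>0$, and choose $\tau$ as in (3).*

*(a) If $\mathcal F$ consists of the $[0,1]$-valued functions within uniform distance $\rho$ of $\mathcal F_k(\mathcal X,B)$, then*

$$\mathbb E[R_T\mid f\in\mathcal F]=\tilde O\Big(\sqrt{\gamma_TT\ln(T|\mathcal X|)/(\alpha\pi)}\Big)+O\big(B\sqrt{\gamma_TT}+\rho T\sqrt{\gamma_T}\big).$$

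*(b) Let $\mathcal X\subset[0,1]^d$ have size polynomial in $T$. If $\mathcal F$ consists of $[0,1]$-valued functions from a fixed Hölder ball of order $\nu$, then*

$$\mathbb E[R_T\mid f\in\mathcal F]=\tilde O\Big((\alpha\pi)^{-\frac{\nu}{2\nu+d}}\;T^{\frac{\nu+d}{2\nu+d}}\Big).$$

In (a), the rule need not know $\rho$ or $B$. In (b), constants depend on the ball, and the exponent of $T$ is the minimax one [24]. After rescaling, (b) applies to any hyperprior over Matérn kernels, whose paths are Hölder of every order below their smoothness parameter. Heavy tails of the hyperprior enter only through $\pi$.

### 6.2 UCB Candidates

The rule also applies in the frequentist setting of [1]. Fix $f\in[0,1]^{\mathcal X}$ and a reference kernel $\bar k$ whose maximum information gain is at most $\gamma_T$, with $\gamma_T\ge1$. Call a kernel $k$ *admissible* if $\bar k-k$ is positive semidefinite and $f$ is within uniform distance $\rho$ of $\mathcal F_k(\mathcal X,B)$. Related comparisons with a reference kernel appear in [13, 25]. Put

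$$\beta=B+\sqrt{2(\gamma_T+\ln T)}+\rho\sqrt{T/\lambda}.$$

**Theorem 2** (Regret with UCB candidates). *Suppose that, with conditional probability at least $\alpha$, each candidate minimizes $\mu-\beta\sigma$, where $\mu$ and $\sigma$ are the current GP posterior mean and standard deviation under some admissible kernel. The kernel may depend on the data. Then Algorithm 1 with a suitable $\tau$ satisfies*

$$\mathbb ER_T=\tilde O\Big(\alpha^{-1/2}\big(B\sqrt{\gamma_TT}+\gamma_T\sqrt T+\rho T\sqrt{\gamma_T}\big)\Big).$$

The three terms are those of [1, Theorem 2]. The proof is in Appendix A.5.

### 6.3 Approximate Inference

For $q>1$, the Rényi divergence is $D_q(P\|Q)=\frac1{q-1}\ln\sum_xP(x)^qQ(x)^{1-q}$. By data processing, a bound on the divergence between posteriors over $f$ implies the same bound between the laws of their minimizers.

**Corollary 2.** *Fix $q>1$ and $\kappa>0$. Let $\Pi$ be supported on a class with ratio $(\Gamma,0)$, and suppose $D_q(P_t\|Q_t)\le\kappa$ at every request. Then Algorithm 1 with a suitable $\tau$ satisfies*

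$$\mathbb ER_T=\tilde O\Big(\big(\Gamma\ln(T|\mathcal X|)\big)^{\frac{q-1}{2q-1}}\;T^{\frac q{2q-1}}\Big).$$

*Proof.* By Markov's inequality, Assumption 1 holds for every $\alpha$ with $\eta=(\alpha e^\kappa)^{q-1}$. Apply Theorem 1 with $\alpha=(\Gamma\ln(T|\mathcal X|)/T)^{1/(2q-1)}$. If this value exceeds one, the claim is trivial. □

For example, a bounded $\chi^2$ error gives regret $T^{2/3}$.

### 6.4 Lower Bounds

**Theorem 3.** *Let $K\ge1$ be an integer. For every decision-level rule, and in each of the following cases, there are a sampler and a prior supported on a class with ratio $(K+1,0)$, with $|\mathcal X|\le T$, that have the stated properties.*

*(a) Let $\alpha\in(0,1)$ and $N=\lfloor\sqrt{(1-\alpha)KT/(2\alpha)}\rfloor$, and suppose $K\le N\le T/2$. Then Assumption 1 holds with $\eta=0$, and $\mathbb ER_T\ge N/32$.*

*(b) Let $q>1$ and $\kappa>0$, and let $T/K$ exceed a constant depending on $(q,\kappa)$. Then $D_q(P_t\|Q_t)\le\kappa$ throughout, and $\mathbb ER_T\ge c_{q,\kappa}K^{\frac{q-1}{2q-1}}T^{\frac q{2q-1}}$ with $c_{q,\kappa}>0$.*

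*The rule may know all these parameters, request any number of candidates per round, and evaluate points that were never proposed.*

Up to logarithms, (3) is therefore optimal in $\Gamma$, $T$ and $\alpha$ whenever $\alpha$ is bounded away from one. Corollary 2 is optimal in $\Gamma$ and $T$. In particular, there is no threshold at $\alpha=1/2$.

## 7 Conclusion and Future Work

Decision-level aggregation can tolerate any fraction of outliers below one, provided that it uses the observed function values. What matters is whether the ensemble covers the posterior. Anything it proposes in addition can be filtered out at the optimal cost. Natural next steps are high-probability guarantees and contextual problems, where a query cannot be repeated at will.

**Limitations.** Theorem 1 bounds Bayesian regret and needs (1) for all distributions on the class. It does not cover outliers that know the objective. The constants and logarithmic factors are large, and we have not evaluated the rule empirically. It would need shorter batches to be useful at small budgets.

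## References

[1] V. Margraf, J. Hanselle, J. Rodemann, M. Wever, S. Vollmer, and E. Hüllermeier. Deferred aggregation in hierarchical Bayesian optimization. *NeurIPS*, 2026.

[2] J. Snoek, H. Larochelle, and R. Adams. Practical Bayesian optimization of machine learning algorithms. *NeurIPS*, 2012.

[3] D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

[4] M. Phan, Y. Abbasi-Yadkori, and J. Domke. Thompson sampling and approximate inference. *NeurIPS*, 2019.

[5] C. Qin, Z. Wen, X. Lu, and B. Van Roy. An analysis of ensemble sampling. *NeurIPS*, 2022.

[6] Z. Huang, H. Lam, A. Meisami, and H. Zhang. Optimal regret is achievable with bounded approximate inference error: An enhanced Bayesian upper confidence bound framework. *NeurIPS*, 2023.

[7] E. Mazumdar, A. Pacchiano, Y. Ma, M. Jordan, and P. Bartlett. On approximate Thompson sampling with Langevin algorithms. *ICML*, 2020.

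[8] M. Hoffman, E. Brochu, and N. de Freitas. Portfolio allocation for Bayesian optimization. *UAI*, 2011.

[9] A. Agarwal, H. Luo, B. Neyshabur, and R. Schapire. Corralling a band of bandit algorithms. *COLT*, 2017.

[10] A. Pacchiano, C. Dann, and C. Gentile. Data-driven online model selection with regret guarantees. *AISTATS*, 2024.

[11] A. Afshar, Y. Zhang, and A. Pacchiano. Bayesian online model selection. arXiv:2602.17958, 2026.

[12] J. Hong, B. Kveton, M. Zaheer, M. Ghavamzadeh, and C. Boutilier. Thompson sampling with a mixture prior. *AISTATS*, 2022.

[13] F. Berkenkamp, A. Schoellig, and A. Krause. No-regret Bayesian optimization with unknown hyperparameters. *JMLR*, 2019.

[14] I. Bogunovic and A. Krause. Misspecified Gaussian process bandit optimization. *NeurIPS*, 2021.

[15] O. Maron and A. Moore. Hoeffding races: Accelerating model selection search for classification and function approximation. *NeurIPS*, 1993.

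[16] F. Hutter, H. Hoos, and K. Leyton-Brown. Sequential model-based optimization for general algorithm configuration. *LION*, 2011.

[17] L. Li, K. Jamieson, G. DeSalvo, A. Rostamizadeh, and A. Talwalkar. Hyperband: A novel bandit-based approach to hyperparameter optimization. *JMLR*, 2018.

[18] Y. Zhu and R. Nowak. On regret with multiple best arms. *NeurIPS*, 2020.

[19] C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

[20] S. Bubeck and M. Sellke. First-order Bayesian regret analysis of Thompson sampling. *ALT*, 2020.

[21] A. Bakhtiari, T. Lattimore, and C. Szepesvári. Thompson sampling for bandit convex optimisation. *COLT*, 2025.

[22] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[23] N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.

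[24] Y. Liu, Y. Wang, and A. Singh. Smooth bandit optimization: Generalization to Hölder space. *AISTATS*, 2021.

[25] J. Li and H. Luo. Robust Bayesian optimization via tempered posteriors. arXiv:2601.07094, 2026.

## A Proofs

Throughout, $c$ and $C$ denote positive absolute constants. Let $\mathcal H_i$ be the history before the request of epoch $i$, and let $u_i$ be the record at that time. We write $\mathbb P_i$, $\mathbb E_i$ and $I_i$ for probability, expectation and mutual information given $\mathcal H_i$. The first $\bar\imath=\lceil T/\tau\rceil$ epochs contain the first $T$ evaluations. For the analysis we let the process continue past time $T$, with exact posterior samples in the setting of Theorem 1.

### A.1 Regret Decomposition

We regard all $J+1$ batch means of an epoch as generated independently of $D$, whether or not they are observed. Let $j^+$ be the first level with $\bar y_j>u_i+2^{-j}$, or $\infty$ if there is none. The race observes levels $0,\dots,\min(D,j^++1)$. Its *transcript* $Z_i$ consists of $x$, $D$ and the observed means.

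Call the epoch *accurate* if $|\bar y_j-f(x)|\le2^{-j-1}$ for all $j\le J$. Note that $J+1\le2^J\le8\tau\le8T$. Given $f,\mathcal H_i,x,D$, the epoch is inaccurate with probability at most

$$2(J+1)e^{-n_0/8}\le(8T)^{-3}. \tag{4}$$

**Lemma 1.** *Fix $f\in[0,1]^{\mathcal X}$ and $g_0>0$. Let $G_i=u_i-f^\star$ if this difference is at least $g_0$ and epoch $i$ starts within the first $T$ evaluations. Let $G_i=0$ otherwise. Then*

$$\mathbb E[R_T\mid f]\le1+g_0T+6n_0(J+1)\bar\imath+17n_0\tau\sum_{i\le\bar\imath}\mathbb E[G_i\mid f].$$

*Proof.* By (4), the event that one of the first $\bar\imath$ epochs is inaccurate contributes at most $1$. Suppose they are all accurate. Then the incumbent's value never exceeds the record, so $0\le u_i\le1$. Split the regret of each evaluation in epoch $i$ as $(f(x_t)-u_i)+(u_i-f^\star)$.

The first part is nonpositive for the incumbent. If level $j\ge2$ is run, then $\bar y_{j-2}\le u_i+2^{-(j-2)}$, and hence $f(x)-u_i\le6\cdot2^{-j}$. This bound is trivial for $j\le1$. The first parts in an epoch therefore total at most $6n_0\sum_{j\le D}2^j$, whose mean is $6n_0(J+1)$.

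The second part is at most $g_0+G_i$. The length of the epoch is at most $\tau+n_0\sum_{j\le D}4^j$. This bound is independent of $(f,\mathcal H_i)$, and its mean is at most $\tau+n_02^{J+1}\le17n_0\tau$. □

### A.2 Information in a Single Race

**Lemma 2** (Gap estimator). *Fix $\mathcal H_i$ and the candidate $x$. Let $g=2^{-l}$ with $0\le l\le J-2$, and let $v\in[u_i-2g,u_i]$. There is a function $\hat Y$ of the transcript such that, whenever $Y:=f(x)-v\in[0,2]$,*

$$\mathbb E[\hat Y\mid f]=Y,\qquad\mathbb E[\hat Y^2\mid f]\le11Y+g .$$

*Proof.* Let $b=\min(j^+,l)$ and

$$\hat Y=2^{b+1}\,\mathbf 1\{D\ge b+1\}\,(\bar y_{b+1}-v).$$

The transcript determines whether $b\le D-1$. In that case level $b+1$ is observed, because $b+1\le j^++1$. Thus $\hat Y$ is a function of the transcript.

Given $f$ and $b$, the batch at level $b+1$ is fresh, and $D\ge b+1$ has probability $2^{-b-1}$. Hence $\hat Y$ is unbiased and

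$$\mathbb E[\hat Y^2\mid f]\le\mathbb E\big[2^{b+1}Y^2+2^{-b-1}\mid f\big]. \tag{5}$$

In an accurate epoch we have two bounds.

- $Y\le5\cdot2^{-b}$. This is trivial for $b=0$. Otherwise $b-1<j^+$, which gives $f(x)\le u_i+3\cdot2^{-b}$, and we also have $u_i-v\le2g\le2\cdot2^{-b}$.
- $2^{-b}\le2Y+g$. This is trivial for $b=l$. Otherwise $b=j^+$, which gives $f(x)>u_i+2^{-b-1}\ge v+2^{-b-1}$.

So the integrand in (5) is at most $11Y+g/2$ in an accurate epoch. It is always at most $5\cdot2^J\le40T$. By (4), inaccurate epochs contribute at most $40T(8T)^{-3}\le1/(4T)\le g/2$. □

**Lemma 3** (Truncation). *Let $\mathcal F$ have ratio $(\Gamma,\varepsilon)$, and let $s>0$ with $s\ge4\varepsilon$. Let $\nu$ be a distribution on $\mathcal X$. For each $a$ in its support, let $\Pi_a$ be a distribution on $\{f\in\mathcal F:x^\star(f)=a\}$. Fix $v\in\mathbb R$ and put $m(a,x)=\mathbb E_{\Pi_a}f(x)-v$. Suppose that on the support of $\nu$ we have $0\le m(a,a)\le s/4$, and that $\bar m$ is a function with values in $(s,2s]$. Then, for independent $a,x\sim\nu$,*

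$$\mathbb E\min\Big\{\frac{(m(a,x)-\bar m(x))^2}{s^2},\,1\Big\}\ge\frac1{322\,\Gamma}.$$

*Proof.* Let $n=\lceil160\Gamma\rceil\le161\Gamma$, and suppose the expectation is at most $1/(2n)$. Draw $a_1,\dots,a_n$ independently from $\nu$, and put $e_{hj}=(m(a_h,a_j)-\bar m(a_j))/s$. Some realization satisfies

$$\sum_{h\ne j}\min\{e_{hj}^2,1\}\le n/2 .$$

For each pair $h\ne j$ with $|e_{hj}|>1$, delete the index $h$. At least $n'\ge n/2$ indices remain, where $n'$ denotes their number. Among them, the off-diagonal squares sum to at most $n/2\le n'$, and each diagonal square is at most $4$. The average of $e_{hj}^2$ over all remaining pairs is therefore at most $5/n'\le10/n$.

Apply (1) to the uniform mixture of the remaining $\Pi_{a_h}$. Under this mixture, $\mathbb E[f(x)\mid x^\star=a]=v+m(a,x)$. A variance is at most the mean squared distance to any constant, so the right side of (1) is at most $s\sqrt{10\Gamma/n}+s/4$. The left side equals

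$$\operatorname*{avg}_{h,j}m(a_h,a_j)-\operatorname*{avg}_hm(a_h,a_h)>s-s\sqrt{10/n}-s/4 .$$

Since $\Gamma\ge1$, we obtain $1/2<2\sqrt{10\Gamma/n}$. This means $n<160\Gamma$, a contradiction. □

We now fix $\mathcal F$ as in Theorem 1. The set of scales is

$$\mathcal G=\{2^{-l}:0\le l\le J-2,\ 2^{-l}\ge16\varepsilon\}.$$

If it is empty, then $\varepsilon>1/16$ and the theorem is trivial. Otherwise $g_0:=\min\mathcal G\le1/\tau+32\varepsilon$.

Let $f^\flat$ be $f^\star$ rounded down to a multiple of $2^{-J-3}$. Then $0\le f^\star-f^\flat\le g/32$ for all $g\in\mathcal G$. Define

$$A_i(g)=\{f\in\mathcal F:u_i-f^\flat\ge g\},\qquad p_i(g)=\mathbb P_i\big(A_i(g)\big),$$

$$w_i(g)=\mathbb P_i\big(f\in\mathcal F,\ g\le u_i-f^\flat<2g\big).$$

Let $L_i(g)$ equal $(x^\star,f^\flat)$ on $A_i(g)$ and a dummy symbol elsewhere. The *progress* of epoch $i$ at scale $g$ is

$$\Psi_i(g)=I_i\big(L_i(g);Z_i\big)+\big(p_i(g)-\mathbb E_ip_{i+1}(g)\big).$$

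Since the record never increases, $A_{i+1}(g)\subseteq A_i(g)$. The second summand is thus $\mathbb P_i(f\in A_i(g)\setminus A_{i+1}(g))\ge0$.

**Lemma 4** (Progress). *If $g\in\mathcal G$ and $w_i(g)\ge2\eta$, then*

$$\Psi_i(g)\ge\frac{c\,\alpha\,g\,w_i(g)^2}{\Gamma J^2}.$$

*Proof.* Write $w=w_i(g)$ and $g=2^{-l}$, and assume $w>0$. Let $Q$ and $\mathcal C$ be the candidate law and the covered set at this request. Split $(u_i-2g,u_i-g]$ into 32 intervals of equal length. By Assumption 1, one of them, say $(v,v+g/32]$, gives an event

$$E=\{f\in\mathcal F,\ x^\star\in\mathcal C,\ f^\flat\in(v,v+g/32]\}$$

with $\mathbb P_i(E)\ge(w-\eta)/32\ge w/64$. On $E$ we have $0\le f^\star-v\le g/16$, and $f(x)-v\in[0,2]$ for all $x$.

Let $\nu$ be the law of $x^\star$ given $E$. Its support lies in $\mathcal C$, so

$$Q(x)\ge\alpha\,\mathbb P_i(E)\,\nu(x)\quad\text{for all }x. \tag{6}$$

Put $m(a,x)=\mathbb E_i[f(x)-v\mid E,x^\star=a]$ and $\bar m(x)=\mathbb E_i[f(x)-v\mid E]$.

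*Case 1: $\nu\{x:\bar m(x)\le g/4\}\ge1/2$.* We show that the record improves. For each such $x$, Markov's inequality gives $\mathbb P_i(f(x)\le v+g/2\mid E)\ge1/2$. The candidate is independent of $f$ given $\mathcal H_i$. By (6) and (4), with probability at least

$$\frac{\alpha\,\mathbb P_i(E)}2\cdot\frac{\mathbb P_i(E)}2\cdot\frac g4\cdot\frac12$$

the event $E$ occurs, the candidate satisfies $f(x)\le v+g/2$, the depth satisfies $D\ge l+2$, and the epoch is accurate.

In that case $f(x)<u_i$, so $j^+=\infty$ and level $l+2$ is run. Consequently $u_{i+1}\le f(x)+g/4<f^\flat+g$. Thus $f\in A_i(g)\setminus A_{i+1}(g)$, and the second summand of $\Psi_i(g)$ is at least $c\alpha gw^2$.

*Case 2: $\nu\{x:\bar m(x)>g/4\}>1/2$.* We show that the race is informative. There are at most $J+1$ values $s\in\{g/4,g/2,\dots,1\}$. For one of them, the set $\mathcal B=\{x:s<\bar m(x)\le2s\}$ has $\nu(\mathcal B)\ge1/(2J+2)$.

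Let $\Lambda_{a,x}$ be the law of the transcript given $E$, $x^\star=a$ and the candidate $x$. Let $\Lambda_x=\sum_a\nu(a)\Lambda_{a,x}$. For any densities $\phi,\psi$, the Cauchy–Schwarz inequality and the bound $\int(\sqrt\phi-\sqrt\psi)^2\le\mathrm{KL}(\phi\|\psi)$ give

$$\Big(\int\hat Y(\phi-\psi)\Big)^2\le2\,\mathrm{KL}(\phi\|\psi)\int\hat Y^2(\phi+\psi).$$

Apply this with the estimator of Lemma 2, and write $\delta=|m(a,x)-\bar m(x)|$. For $x\in\mathcal B$ we have $m(a,x)+\bar m(x)\le4s+\delta$ and $g\le4s$. Hence

$$\mathrm{KL}(\Lambda_{a,x}\|\Lambda_x)\ge\frac{\delta^2}{104s+22\delta}\ge\frac s{126}\min\Big\{\frac{\delta^2}{s^2},1\Big\}. \tag{7}$$

The label $L_i(g)$ determines whether $E$ occurs, and on $E$ it determines $x^\star$. The chain rule therefore yields

$$I_i(L_i(g);Z_i)\ge\mathbb P_i(E)\sum_xQ(x)\sum_a\nu(a)\,\mathrm{KL}(\Lambda_{a,x}\|\Lambda_x).$$

Restrict both sums to $\mathcal B$ and insert (6) and (7). Lemma 3 applies to $\nu(\cdot\mid\mathcal B)$, because $m(a,a)\le g/16\le s/4$ and $s\ge g/4\ge4\varepsilon$. We obtain

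$$I_i(L_i(g);Z_i)\ge\alpha\,\mathbb P_i(E)^2\,\nu(\mathcal B)^2\,\frac{s}{126\cdot322\,\Gamma}\ge\frac{c\,\alpha gw^2}{\Gamma J^2}.\qquad\square$$

### A.3 Proof of Theorem 1

Let $H=\ln(65T|\mathcal X|)$. On $\mathcal F$, the pair $(x^\star,f^\flat)$ takes at most $e^H$ values.

*Step 1: Unlikely events allow little total progress.* Fix $g\in\mathcal G$ and $r\in\{\frac12,\frac14,\dots\}$ with $r\ge1/(2T)$. Let $i_0$ be the first epoch with $p_{i_0}(g)\le2r$. We claim that

$$\mathbb E\sum_{i_0\le i\le\bar\imath}\Psi_i(g)\le4rH. \tag{8}$$

Condition on $\mathcal H_{i_0}$ with $i_0\le\bar\imath$. Then $L=L_{i_0}(g)$ is a fixed function of $f$. It differs from the dummy symbol with probability at most $2r$. Its entropy is therefore at most $2r\big(H+\ln\frac e{2r}\big)$.

For $i\ge i_0$ we have $A_i(g)\subseteq A_{i_0}(g)$, so $L_i(g)$ is a function of $L$ and $\mathcal H_i$. Hence $I_i(L_i(g);Z_i)\le I_i(L;Z_i)$. By the chain rule, the expected sum of these terms is at most the entropy of $L$. The second summands of $\Psi_i(g)$ telescope in expectation to at most $2r$. Since $\ln\frac e{2r}+1\le H$, this proves (8).

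*Step 2: Each epoch has a dominant scale.* Let $g_i$ maximize $g\,w_i(g)$ over $\mathcal G$, and let $W_i$ be the maximum. For $f\in\mathcal F$ we have $u_i-f^\star\le u_i-f^\flat\le1$. Therefore

$$\mathbb E_i[G_i\mathbf 1\{f\in\mathcal F\}]\le\sum_{g\in\mathcal G}2g\,w_i(g)\le2JW_i. \tag{9}$$

Maximality gives $w_i(2^hg_i)\le2^{-h}w_i(g_i)$ for all larger scales $2^hg_i\in\mathcal G$. Summing over $h\ge0$,

$$w_i(g_i)\le p_i(g_i)\le2w_i(g_i). \tag{10}$$

*Step 3: Summation.* Epochs with $w_i(g_i)<\max(2\eta,1/T)$ contribute at most $2\eta\bar\imath+1$ to $\sum_{i\le\bar\imath}W_i$. Assign every other epoch to the pair $(g,r)$ with $g=g_i$ and $r<p_i(g)\le2r$. There are $O(J\ln T)$ such pairs.

An epoch assigned to $(g,r)$ has $i\ge i_0$, and $w_i(g)>r/2$ by (10). Lemma 4 then gives

$$\Psi_i(g)\ge\frac{c\,\alpha\,r\,W_i}{\Gamma J^2}.$$

When we compare this with (8), the factor $r$ cancels. The epochs assigned to one pair thus contribute at most $C\Gamma J^2H/\alpha$ to $\mathbb E\sum_iW_i$. By (9),

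$$\sum_{i\le\bar\imath}\mathbb E[G_i\mid f\in\mathcal F]\le\frac C\pi\Big(J\eta\bar\imath+\frac{\Gamma HJ^4\ln T}\alpha\Big).$$

Insert this into Lemma 1, using $n_0,J=O(\ln T)$, $\tau\bar\imath\le2T$ and $g_0\le1/\tau+32\varepsilon$. This proves the first bound.

For (3), take $\tau$ to be the integer part of $\sqrt{\alpha\pi T/(\Gamma H)}/\ln^2T$. If this number is below one, then (3) follows from $R_T\le T$. □

### A.4 Information Ratios and Corollary 1

These calculations follow the argument for linear classes in [3]. Fix a distribution on $\mathcal F$. Let $a,x$ be independent copies of $x^\star$, and put $f_a=\mathbb E[f\mid x^\star=a]$ and $\bar f=\mathbb Ef$. Then (1) reads $\Delta\le\sqrt{\Gamma V}+\varepsilon$, where

$$\Delta=\mathbb E(\bar f-f_a)(a),\qquad V=\mathbb E(\bar f-f_a)(x)^2 .$$

For any features $\varphi$, vectors $\omega_a$ and $z\ge0$, with $\Sigma=\mathbb E\varphi(x)\varphi(x)^\top$, the Cauchy–Schwarz inequality gives

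$$\mathbb E\langle\omega_a,\varphi(a)\rangle\le\sqrt{\operatorname{tr}\big(\Sigma(\Sigma+zI)^{+}\big)}\,\sqrt{\mathbb E\langle\omega_a,\varphi(x)\rangle^2+z\,\mathbb E\|\omega_a\|^2}. \tag{11}$$

Taking $z=0$ shows that an $r$-dimensional linear class has ratio $(r,0)$. With indicator features, so does any class with at most $r$ distinct minimizers.

*Part (a).* Let $\varphi$ be the feature map of $k$ and $z=1/T$. Draw $x_1,\dots,x_T$ independently from the law of $x^\star$. Let $\sigma_t$ be the GP posterior standard deviation for unit noise. Operator convexity of the inverse gives $\mathbb E\sigma_{t-1}^2(x_t)\ge\operatorname{tr}(\Sigma(I+T\Sigma)^{-1})$. Moreover,

$$\sum_{t\le T}\sigma^2_{t-1}(x_t)\le\frac1{\ln2}\sum_{t\le T}\ln\big(1+\sigma_{t-1}^2(x_t)\big)=\frac{\ln\det(I+\mathbf K_T)}{\ln 2}\le3\gamma_T .$$

Hence the trace in (11) is at most $3\gamma_T$.

The class is closed and convex, so each $f_a$ is within $\rho$ of some $h_a\in\mathcal F_k(\mathcal X,B)$. Apply (11) to $\omega_a=\mathbb Eh_{x^\star}-h_a$. Since $\mathbb E\|\omega_a\|^2\le B^2$,

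$$\Delta\le2\rho+\sqrt{3\gamma_T}\,\big(\sqrt V+\rho+B/\sqrt T\big).$$

The claim follows from (3).

*Part (b).* Partition $[0,1]^d$ into $n^d$ equal cubes. By Taylor's theorem, on each cube every $f\in\mathcal F$ is within $\rho=O(n^{-\nu})$ of a polynomial space of fixed dimension $r$. So $\bar f-f_a$ is within $2\rho$ of that space.

For a cube $U$, let $p_U=\mathbb P(a\in U)$. Let $\Delta_U$ and $V_U$ be the two expectations above, conditioned on $a,x\in U$. Inequality (11) with $z=0$ gives $\Delta_U\le\sqrt{rV_U}+2\rho(1+\sqrt r)$. Since $\Delta=\sum_Up_U\Delta_U$ and $\sum_Up_U^2V_U\le V$, the class has ratio $(rn^d,O(n^{-\nu}))$. Take $n=\lceil(\alpha\pi T)^{1/(2\nu+d)}\rceil$ in (3). □

### A.5 Proof of Theorem 2

*Step 1: Confidence bounds for all admissible kernels.* We apply the self-normalized inequality [22, Theorem 1] to the features of $\bar k$. With probability at least $1-1/T$, for all $t\le T$, the vector $\xi$ of the first $t$ noise variables satisfies

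$$\xi^\top\bar{\mathbf K}_t(\bar{\mathbf K}_t+\lambda I)^{-1}\xi\le2\lambda(\gamma_T+\ln T). \tag{12}$$

The map $\mathbf K\mapsto I-\lambda(\mathbf K+\lambda I)^{-1}$ is operator monotone. So (12) implies the same bound for every admissible kernel.

Let $h\in\mathcal F_k(\mathcal X,B)$ be within $\rho$ of $f$. The Cauchy–Schwarz inequality in feature space gives

$$|\mu(x)-h(x)|\le\sigma(x)\Big(B+\sqrt{\xi^\top\mathbf K_t(\mathbf K_t+\lambda I)^{-1}\xi/\lambda}+\rho\sqrt{t/\lambda}\Big)\le\beta\sigma(x),$$

where the last summand is the misspecification term of [14]. The posterior variance is the least mean squared error of a linear predictor, so it increases with the kernel. Thus $\sigma\le\bar\sigma$, the posterior standard deviation under $\bar k$. Under (12), every minimizer $x$ of $\mu-\beta\sigma$ therefore satisfies

$$\delta:=f(x)-f^\star\le2\beta\bar\sigma(x)+2\rho. \tag{13}$$

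*Step 2: Counting successful epochs.* Use Lemma 1 with $g_0=\max(2/\tau,16\rho)$. Consider an epoch with $G_i>0$ at whose start (12) holds. With probability at least $\alpha$, the candidate satisfies (13). There are then two cases.

- Suppose $\delta\le G_i/4$. Choose $j\le J$ with $2^{-j}\in(G_i/8,G_i/4]$. With probability at least $G_i/16$, the epoch is accurate and $D\ge j$. Then level $j$ is run, and $u_{i+1}-f^\star\le G_i/2$. This can happen at most $J$ times.
- Suppose $\delta>G_i/4$. Then $\bar\sigma(x)\ge\delta/(4\beta)$ by (13). Choose $j\le J$ with $2^{-j}\in[\delta,2\delta)$. With probability at least $G_i/8$, the epoch is accurate and $D\ge j$. Then $j^+\ge j$, so $x$ is evaluated at least $1/(4\delta^2)$ times. The information gain under $\bar k$ grows by at least $\frac12\ln(1+1/(64\lambda\beta^2))$. Allowing for one epoch that ends after time $T$, this can happen at most $1+2\gamma_T(1+64\lambda\beta^2)$ times.

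One of the two outcomes thus occurs with probability at least $\alpha G_i/16$. Failure of (12) adds at most $\bar\imath/T\le1$ to $\sum_i\mathbb EG_i$. Hence

$$\sum_{i\le\bar\imath}\mathbb EG_i\le\frac C\alpha\big(\ln T+\gamma_T(1+\lambda\beta^2)\big).$$

We have $\lambda\beta^2=O(B^2+\gamma_T+\ln T+\rho^2T)$. Inserting this into Lemma 1 and balancing $\tau$ proves the theorem. If the balancing value is below one, the claim follows from $R_T\le T$. □

### A.6 Lower Bounds

**Proof of Theorem 3.** Let $K\le N\le T/2$, $p=N/T$ and $\mathcal X=\{0,\dots,N\}$. Let $f_0$ equal $1/2$ at $0$ and $1$ elsewhere. For $a\ge1$, let $f_a$ agree with $f_0$ except that $f_a(a)=0$.

For a $K$-element set $S\subseteq\{1,\dots,N\}$, the prior gives mass $1-p$ to $f_0$ and mass $p/K$ to each $f_a$ with $a\in S$. Its support has ratio $(K+1,0)$.

*The sampler.* Fix $\omega\in(0,1)$. Give each unevaluated point $x\ge1$ mass $\omega/N$. Give each evaluated point $x\ge1$ mass $(1-\omega)P_t(x)$. The point $0$ receives the remainder, which is at least $(1-\omega)P_t(0)$.

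The unnormalized posterior weight of $0$ is $1-p$. That of $a\in S$ is $p/K$ times the likelihood ratio of $f_a$ to $f_0$, which equals one until $a$ is evaluated. This has two consequences:

- Unevaluated points $x\ge1$ have $P_t(x)\le2p/K$.
- Given the history, $Q_t$ depends on $S$ only through which evaluated points belong to $S$.

*The regret.* Draw $S$ uniformly, and then draw $a$ uniformly from $S$. Let $r_0$ and $r_1$ be the expected regrets under $f_0$ and $f_a$. Couple the two runs so that they agree until $a$ is first evaluated.

Consider the run under $f_0$. Given its history and the membership of all evaluated points, the remaining elements of $S$ are uniform among the unevaluated nonzero points. New points are thus draws without replacement. So $a$ is among the first $\lfloor N/2\rfloor$ distinct nonzero points evaluated with probability at most $1/2$.

Each evaluation of a nonzero point costs $1/2$ in this run. By Markov's inequality, it visits more than $N/2$ such points with probability at most $4r_0/N$. If it never visits $a$, the run under $f_a$ has regret at least $T/2$. Hence $r_1\ge\frac T2\big(\frac12-\frac{4r_0}N\big)$, and so

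$$r_0\ge N/16\quad\text{or}\quad r_1\ge T/8. \tag{14}$$

In both cases $(1-p)r_0+pr_1\ge N/32$. Some fixed $S$ attains this bound.

*Part (a).* Take $\omega=1-\alpha$. Then $Q_t\ge\alpha P_t$ as soon as $(1-\alpha)/N\ge2\alpha p/K$. This is the condition $N^2\le(1-\alpha)KT/(2\alpha)$.

*Part (b).* We have

$$\sum_xP_t(x)^qQ_t(x)^{1-q}\le(1-\omega)^{1-q}+2^q\omega^{1-q}\frac{N^{2q-1}}{K^{q-1}T^q}.$$

Choose $\omega$ so that the first term is strictly below $e^{(q-1)\kappa}$. Then take $N=\lfloor c'K^{\frac{q-1}{2q-1}}T^{\frac q{2q-1}}\rfloor$, with $c'=c'(q,\kappa)$ small enough that the sum is at most $e^{(q-1)\kappa}$. For large $T/K$ we have $K\le N\le T/2$. □

The alternative (14) also proves the last claim of Remark 2. Take $\alpha=1/2$ and $K\asymp\sqrt T$, so that $N\asymp T^{3/4}$. If (3) held for both $\{f_0\}$ and $\{f_a:a\in S\}$, it would give $r_0=\tilde O(\sqrt T)$ and $r_1=\tilde O(T^{7/8})$. For large $T$ this contradicts (14).

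**Proof of Proposition 1.**

*Part 1.* Let $\mathcal X=\{0,1\}$, and let the prior be a point mass on $f(x)=x$. Outliers propose $1$. In each round, all $M$ candidates equal $1$ with probability $(1-\alpha)^M$.

*Part 2.* Let $\mathcal X=\{0,1\}$, $m=\lceil M/2\rceil$ and $p=(2T)^{-1/m}/4$. Set $f(0)=1/2$. Let $f(1)=0$ with probability $p$, and $f(1)=1$ otherwise. Evaluating $0$ leaves the posterior unchanged. The medoid selects $1$ only if at least $m$ candidates equal $1$. Until this first happens, it has probability at most $2^Mp^m\le1/(2T)$ per round. So with probability at least $1/2$, independently of $f$, the point $1$ is never evaluated. The expected regret is at least $pT/4\ge T^{1-1/m}/32$.

*Part 3.* Use the functions from the proof of Theorem 3, now with $N=K=2T$ and $p=1/2$, and let $\mathcal F=\{f_0\}$. At least half of $S$ is unevaluated at all times, so $P_t(0)\le2/3$. Under $f_0$, Thompson sampling therefore loses at least $1/6$ per round in expectation. □
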